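# A Short Proof of Razborov's Convergence Theorem for Shallow Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Razborov (2022) proved that gradient descent trains a depth 2 ReLU network of nearly linear width to zero loss, for random data and adversarial labels, in three regimes of the learning rates of the two layers. We give a short proof that treats the three regimes together. It rests on two estimates for a single neuron. A fourth moment calculation shows that every error vector is detected by many neurons at initialization. A VC bound limits the number of activations a neuron can change when it turns by a given angle. The proof also allows more data and larger learning rates than the original theorem.

## 1 Introduction

The loss of a ReLU network is neither convex nor smooth, yet gradient descent drives it to zero if the network is wide enough. Most proofs of this have the same outline. Near the initialization, the gradient is large compared with the error. Each step then removes a fixed fraction of the error, so the trajectory is too short to leave that neighborhood.

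The outline is hard to carry out when the width barely exceeds the number of examples. A few neurons may then travel far, and adversarial labels may decide which ones. The lower bound on the gradient must survive the loss of these neurons, and their changing activations must not spoil a discrete step. Razborov [Raz22] overcame both obstacles. Our purpose is to do so with less work.

### 1.1 Set-up

There are $m$ examples, drawn uniformly from the unit sphere in $\mathbb R^n$, and one hidden layer of $S$ ReLU neurons with random initial weights of order one. The loss is quadratic. The first layer is trained at rate $\eta_w$ and the second at rate $\eta_z$. Tildes in asymptotic notation hide powers of $\log(nS)$. We always assume

$$n,S\ge\tilde\omega(1),\qquad 1\le m\le n^{O(1)},\qquad m\le\tilde o(S),\qquad \eta_w,\eta_z\ge0,\qquad \eta_w+\eta_z>0. \tag{1}$$

### 1.2 Previous work

We quote earlier bounds as they are translated to this setting in [Raz22]. When only the first layer is trained, convergence was shown for $m\le\tilde o(S^{1/6})$ in [DZPS19], for $m\le\tilde o(n^{1/2}S^{1/4})$ in [SY19], and for $m\le\tilde o(n^{3/4}S^{1/4})$ in [OS20]. Nguyen [Ngu21] gave a short proof for training both layers, based on the gradient of the output layer.

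The main theorem of [Raz22] improves on these results. It gives convergence when

$$\eta_w\le\min\left(\tilde o\Big(\frac1{S^2}\Big),\ \tilde o\Big(\frac n{mS^2}\Big)\right),\qquad \eta_z\le\tilde o\Big(\frac1{mS^2}\Big) \tag{2}$$

and one of the following holds:

- **(a)** $m\le\tilde o(nS^{1/4})$ and $\eta_z/\eta_w\le\tilde o(S/m)$;
- **(b)** $m\le\tilde o(nS^{1/4})$ and $\eta_z/\eta_w\ge\tilde\omega\big(m^2/(nS)\big)$;
- **(c)** $\eta_z/\eta_w\ge\tilde\omega(1+m/n)$.

We know of no other proof of this theorem.

### 1.3 Our contributions

**Theorem 1 (informal).** *Conditions (a)–(c) can be replaced by the single weaker condition*

$$\frac{\eta_w}{\eta_w+\eta_z}\cdot m\le\tilde o\big(n^{3/4}S^{1/2}\big),$$

*and (2) can be relaxed.*

Theorem 2 is the precise statement. In particular, the restrictions on $\eta_z/\eta_w$ in (a) and (b) are unnecessary. Our main contribution is the proof, which is simpler in three ways.

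- **We count neurons instead of estimating eigenvalues.** The hardest step in [Raz22] shows that the neural tangent kernel (NTK) stays well conditioned after an arbitrary small set of neurons is deleted. It uses the series expansion of the limit kernel and a two-case argument based on spherical isoperimetry. We show instead that many neurons detect any given error vector, so that deleting a few is harmless. One fourth moment calculation (Lemma 7) covers both layers. We need no kernel formulas, matrix Chernoff bound or isoperimetric argument.

- **One inequality controls all activation changes.** Inequality (11) handles both the drift from initialization and the change within one step. In [Raz22] these need separate counting arguments and a uniform lower bound on singular values of submatrices of the data.

- **There is one induction, in discrete time.** We track one weighted norm of the gradient. There are no cases according to the learning rates, and no interpolation to continuous time.

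We keep several ideas of [Raz22]. These are the division into a quasirandom and a deterministic part, the norm bound for all submatrices of the data, and the use of the balance invariant of [ACH18, DHL18] for neurons whose input weights have become short.

### 1.4 Related research

**Sources of the tools.** Bounding a sum of squares from below by counting its large terms is the small-ball method of Koltchinskii and Mendelson [KM15]. High-degree parts of the activation are used to bound kernel eigenvalues in [OS20, NMM21, MZ22], and are combined with hypercontractivity of the low-degree part in [MMM22]. Moment bounds for functions of weakly correlated Gaussians go back at least to [Taq77]. Property (Q3) below is a one-sided estimate for random hyperplane tessellations, in the spirit of [PV14]. The final path length argument is standard; see [OS19].

**Other regimes.** Polaczyk and Cyranka [PC22] treat width $\tilde\Omega(m^{5/4})$ under LeCun's initialization by differential inclusions, with a non-explicit step size. Dana, Bach and Pillaud-Vivien [DBP25] show that logarithmic width suffices for gradient flow in sufficiently high dimension.

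## 2 Preliminaries and the main result

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest absolute value of an entry. For a random variable $Y$, $\|Y\|_p=(\mathbf E|Y|^p)^{1/p}$. The matrix $X^J$ consists of the columns of $X$ indexed by $J\subseteq[m]$.

As in [Raz22], asymptotic statements concern a sequence of parameter values, and inequalities are asserted for all sufficiently late terms. We write $a\le\tilde O(b)$ if $a\le b\log^C(nS)$ for some constant $C$, and $a\le\tilde o(b)$ if $a\le b\log^{-C}(nS)$ for every constant $C$. The reverse relations are $\tilde\Omega$ and $\tilde\omega$. *With high probability* (w.h.p.) means with probability $1-(nS)^{-\omega(1)}$.

### 2.2 Useful facts

Besides scalar tail bounds, we use the following standard results.

**Gaussian polynomials** [Jan97, Chapters 4–5]. Let $U,V$ be jointly Gaussian standard variables with correlation $\varrho$. If $h(U)$ is square integrable and orthogonal to all polynomials in $U$ of degree less than $k$, then *Mehler's formula* gives $\|\mathbf E[h(U)\mid V]\|_2\le|\varrho|^k\|h(U)\|_2$. If $P$ is a polynomial of degree at most $k$ in Gaussian variables, then *hypercontractivity* gives $\|P\|_4\le3^{k/2}\|P\|_2$.

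**Paley–Zygmund inequality.** If $Y\ge0$ and $0<\mathbf EY^2<\infty$, then $\mathbf P[Y\ge\frac12\mathbf EY]\ge(\mathbf EY)^2/(4\mathbf EY^2)$.

**Relative VC inequality** (see [CGM19, Section 3]). Suppose a family of sets cuts out at most $N$ subsets of any $2m$ points, and let $x_1,\dots,x_m$ be i.i.d. With probability at least $1-4\exp(-u)$, every set $A$ in the family satisfies

$$|\{j:x_j\in A\}|\le2m\,\mathbf P[x_1\in A]+4(\ln N+u).$$

**Nets and norms** [Ver12, Lemma 5.2 and Theorem 5.39]. The unit sphere of $\mathbb R^m$ has a $\tau$-net of size at most $(1+2/\tau)^m$. If $M$ has at most $n$ independent columns, each uniform on the unit sphere of $\mathbb R^n$, then $\mathbf P[\|M\|>C+u]\le2\exp(-cnu^2)$ for all $u\ge0$, where $c,C>0$ are absolute constants.

### 2.3 The model

The data $x_1,\dots,x_m$ are the columns of $X\in\mathbb R^{n\times m}$, and $y\in\mathbb R^m$ is the vector of labels. A network is a pair $\theta=(W,z)\in\mathbb R^{S\times n}\times\mathbb R^S$. Neuron $\nu$ has input weights $w_\nu$, the $\nu$th row of $W$, and output weight $z_\nu$. With $\sigma(u)=\max(u,0)$ applied entrywise, put

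$$F=\sigma(WX),\qquad f=F^\top z,\qquad e=f-y,\qquad \ell=\tfrac12\|e\|^2 .$$

Superscripts denote time. Gradient descent is the iteration

$$W^{t+1}=W^t-\eta_w\nabla_W\ell(\theta^t),\qquad z^{t+1}=z^t-\eta_z\nabla_z\ell(\theta^t).$$

A point is *singular* if $WX$ has a zero entry. We set $\sigma'(0)=0$, so that the iteration is defined at singular points too. We abbreviate

$$\eta=\eta_w+\eta_z,\qquad\alpha=\eta_w/\eta,\qquad\beta=\eta_z/\eta,\qquad L=1+m/n .$$

### 2.4 Data, initialization and the main result

The $x_j$ are uniform on the unit sphere, and the entries of $W^0$ are standard Gaussians. The entries of $z^0$ are copies of a centered variable $\zeta$ with sub-Gaussian norm $\tilde O(1)$ and variance $\tilde\Omega(1)$. All these choices are independent.

**Theorem 2.** *Assume (1),*

$$\eta_w\le\tilde o\Big(\frac1{L^2S}\Big),\qquad\eta_z\le\tilde o\Big(\frac1{mS}\Big), \tag{3}$$

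*and*

$$\alpha m\le\tilde o\big(n^{3/4}S^{1/2}\big). \tag{4}$$

*Then w.h.p. over $X,W^0,z^0$, both of the following hold.*

1. *For every $y$ with $\|y\|\le\tilde O(\sqrt{mS})$, the iterates converge to a point of zero loss, and $\ell(\theta^t)\le(1-\tilde\Omega(\eta S))^t\,\ell(\theta^0)$.*
2. *For Lebesgue almost every $y\in\mathbb R^m$, no iterate is singular.*

**Corollary 3 (the main theorem of [Raz22]).** *The same conclusions hold under (1), (2) and any one of (a), (b), (c).*

*Proof.* By (2), $\eta_w\le\tilde o(1/(LS^2))$. Since $L\le S$, condition (3) follows. In cases (a) and (b), the two upper bounds on $m$ give $m\le\tilde o\big((nS^{1/4})^{3/4}S^{1/4}\big)=\tilde o(n^{3/4}S^{7/16})$. In case (c), $\alpha m$ is at most $\tilde o(n)$ and at most $S$, hence at most $\tilde o(n^{3/4}S^{1/4})$. So (4) holds. ∎

## 3 Proof of the main result

We prove part 1 here and part 2 in Appendix A. For $\xi\in\mathbb R^m$ and $w\in\mathbb R^n$, define

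$$\phi_\xi(w)=\sum_j\xi_j\sigma(\langle w,x_j\rangle),\qquad g_\xi(w)=\sum_j\xi_j\sigma'(\langle w,x_j\rangle)\,x_j,$$

$$q_\xi(w)=\big(\alpha\|g_\xi(w)\|^2+\beta\,\phi_\xi(w)^2\big)^{1/2}.$$

The last quantity measures how strongly a neuron at $w$ responds to the error vector $\xi$. Directly from the definitions,

$$\phi_\xi(w)=\langle g_\xi(w),w\rangle,\qquad\|g_\xi(w)\|\le\|X\|\,\|\xi\|, \tag{5}$$

$$\phi_\xi(w+v)-\phi_\xi(w)=\int_0^1\langle g_\xi(w+sv),v\rangle\,ds. \tag{6}$$

We drop the subscript when $\xi$ is the error $e$ of the network $\theta$ under discussion. One step from $\theta$ is then

$$\Delta w_\nu=-\eta_wz_\nu\,g(w_\nu),\qquad\Delta z_\nu=-\eta_z\,\phi(w_\nu). \tag{7}$$

We measure the gradient by

$$Q=Q(\theta)=\sum_\nu\big(\alpha z_\nu^2\|g(w_\nu)\|^2+\beta\,\phi(w_\nu)^2\big),$$

so that

$$\|\Delta W\|_F\le\sqrt\alpha\,\eta\sqrt Q,\qquad\|\Delta z\|\le\sqrt\beta\,\eta\sqrt Q. \tag{8}$$

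Finally, we fix the scale on which most neurons will move. Put

$$\kappa=1+\frac{\alpha^2m}{n^{3/2}},\qquad\epsilon=\Big(\frac m{\kappa S}\Big)^{1/4},\qquad r=\sqrt\alpha\,\epsilon .$$

By (1) and (4), $\kappa m\le\tilde o(S)$. Hence

$$\epsilon^2\le\kappa\epsilon^2=\frac m{\epsilon^2S}=\sqrt{\frac{\kappa m}S}\le\tilde o(1). \tag{9}$$

### 3.1 Quasirandom properties

Let $D(w,w')=\{j:\sigma'(\langle w,x_j\rangle)\ne\sigma'(\langle w',x_j\rangle)\}$. The following properties hold w.h.p. The first five are routine and are checked in Appendix B. The sixth is proved in Appendix C.

**Properties of data.**

- **(Q1)** $|\langle x_i,x_j\rangle|\le n^{-1/3}$ for all $i\ne j$.
- **(Q2)** $\|X^J\|^2\le\tilde O(1+|J|/n)$ for all $J\subseteq[m]$. In particular, $\|X\|^2\le\tilde O(L)$.
- **(Q3)** $|D(w,w')|\le\tilde O\big(n+m\|w'-w\|/\|w\|\big)$ for all $w\ne0$ and all $w'$.

**Properties of initialization.**

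- **(Q4)** $\|z^0\|_\infty,\|W^0X\|_\infty\le\tilde O(1)$, $\ \|f^0\|_\infty\le\tilde O(\sqrt S)$, and $\|w^0_\nu\|\ge\sqrt n/2$ for all $\nu$.
- **(Q5)** For every $j$, at most $\tilde O(1+rS)$ neurons satisfy $|\langle w^0_\nu,x_j\rangle|\le r$.

**Many neurons detect every error.** There is a deterministic $\gamma$, with $\tilde\Omega(1)\le\gamma\le1$, for which the following holds.

- **(Q6)** For every $\xi\in\mathbb R^m$, at least $\gamma S$ neurons satisfy both $|z^0_\nu|\ge\gamma$ and $q_\xi(w^0_\nu)\ge\gamma\|\xi\|$.

### 3.2 Deterministic part

Assume (Q1)–(Q6) and $\|y\|\le\tilde O(\sqrt{mS})$. By (Q4), $\|e^0\|\le\tilde O(\sqrt{mS})$. Set

$$\lambda=\sqrt{\gamma^5S/128}\ge\tilde\Omega(\sqrt S),\qquad R=2\|e^0\|/\lambda\le\tilde O(\sqrt m). \tag{10}$$

No implied constant below depends on $t$ or on the particular $y$.

Call $\theta$ *$\rho$-near* if $\|W-W^0\|_F\le\sqrt\alpha\,\rho$ and $\|z-z^0\|\le\rho$. Call neuron $\nu$ *calm* in $\theta$ if $\|w_\nu-w^0_\nu\|\le r$ and $|z_\nu-z^0_\nu|\le\epsilon$. In a $2R$-near network, the number of neurons that are not calm is at most $8R^2/\epsilon^2$, which is $\tilde o(S)$ by (9).

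The vector $g_\xi(w')-g_\xi(w)$ is a signed sum of the vectors $\xi_jx_j$ over $j\in D(w,w')$. So (Q2) and (Q3) give

$$\|g_\xi(w')-g_\xi(w)\|^2\le\tilde O\Big(1+\frac mn\cdot\frac{\|w'-w\|}{\|w\|}\Big)\sum_{j\in D(w,w')}\xi_j^2 . \tag{11}$$

We first apply this near the initialization. Let

$$\delta_\nu=\sup_{\|w-w^0_\nu\|\le r}\|g(w)-g(w^0_\nu)\|.$$

**Lemma 4.** *For every error vector $e$, we have $\alpha\sum_\nu\delta_\nu^2\le\tilde o(S)\|e\|^2$.*

*Proof.* If $\|w-w^0_\nu\|\le r$, then every $j\in D(w^0_\nu,w)$ satisfies $|\langle w^0_\nu,x_j\rangle|\le r$. By (11) and (Q4),

$$\delta_\nu^2\le\tilde O\Big(1+\frac{mr}{n^{3/2}}\Big)\sum_{j:\,|\langle w^0_\nu,x_j\rangle|\le r}e_j^2 .$$

Sum over $\nu$. By (Q5), each $j$ appears $\tilde O(1+rS)$ times. By (9),

$$\alpha\Big(1+\frac{mr}{n^{3/2}}\Big)(1+rS)\le2m+\epsilon S+\kappa\epsilon^2S\le\tilde o(S).\qquad∎$$

**Lemma 5 (the gradient is large).** *If $\theta$ is $R$-near, then $Q\ge\lambda^2\|e\|^2$.*

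*Proof.* Take the neurons given by (Q6) for $\xi=e$. Discard those that are not calm and those with $\sqrt\alpha\,\delta_\nu>\gamma\|e\|/4$. By Lemma 4 we discard only $\tilde o(S)$ neurons, so at least $\gamma S/2$ remain.

For a remaining neuron, (6) gives

$$|\phi(w_\nu)-\phi(w^0_\nu)|\le r\big(\|g(w_\nu)\|+2\delta_\nu\big)\le\epsilon\big(q(w_\nu)+2\sqrt\alpha\,\delta_\nu\big).$$

By the triangle inequality and $\epsilon\le1/2$,

$$\gamma\|e\|\le q(w^0_\nu)\le q(w_\nu)+\sqrt\alpha\,\delta_\nu+|\phi(w_\nu)-\phi(w^0_\nu)|\le2q(w_\nu)+2\sqrt\alpha\,\delta_\nu .$$

Thus $q(w_\nu)\ge\gamma\|e\|/4$. Also $|z_\nu|\ge\gamma-\epsilon\ge\gamma/2$. Each remaining neuron therefore contributes at least $\gamma^4\|e\|^2/64$ to $Q$. ∎

**Lemma 6 (one step).** *Suppose that $\theta^t$ is $R$-near and that*

$$\|e^{s+1}\|^2\le\|e^s\|^2-\eta\,Q(\theta^s) \tag{12}$$

*for all $s<t$. Then (12) also holds for $s=t$.*

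*Proof.* We omit the superscript $t$. We may assume $e\ne0$, since otherwise nothing moves.

*The step is small.* We have $\|e\|\le\|e^0\|\le\tilde O(\sqrt{mS})$ and $\|z\|\le\tilde O(\sqrt S)$. Also $\|F\|\le\|W^0X\|_F+R\|X\|\le\tilde O(\sqrt{mS})$. Since $\phi(w_\nu)=(Fe)_\nu$, Lemma 5, (5) and (3) give

$$\lambda\|e\|\cdot\eta\sqrt Q\le\eta Q\le\tilde O(\eta_wLS+\eta_zmS)\|e\|^2\le\|e\|^2 .$$

So $\eta\sqrt Q\le R$, and $\theta^{t+1}$ is $2R$-near by (8). Using $m\le nL$ and (3), we also get

$$\|\Delta W\|_F\le\eta_w\|z\|\,\|X\|\,\|e\|\le\tilde O(\eta_wLS\sqrt n)\le\sqrt n/L. \tag{13}$$

*Activation changes are negligible.* Let $\bar g_\nu=\int_0^1g(w_\nu+s\Delta w_\nu)\,ds$. We claim that

$$\alpha\sum_\nu z_\nu^2\,\|\bar g_\nu-g(w_\nu)\|^2\le\tilde o(S)\|e\|^2 . \tag{14}$$

Divide the neurons into three groups.

1. *Neurons calm in both $\theta^t$ and $\theta^{t+1}$.* These have $|z_\nu|\le\tilde O(1)$ and $\|\bar g_\nu-g(w_\nu)\|\le2\delta_\nu$, so Lemma 4 applies.

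2. *Other neurons with $\|w_\nu\|\ge\sqrt n/4$.* By (11) and (13), $\|\bar g_\nu-g(w_\nu)\|\le\tilde O(\|e\|)$. There are $\tilde o(S)$ such neurons, so the sum of their $z_\nu^2$ is at most $2R^2+\tilde o(S)\|z^0\|_\infty^2\le\tilde o(S)$.

3. *Other neurons with $\|w_\nu\|<\sqrt n/4$.* Each has moved at least $\sqrt n/4$. So there are at most $16\alpha R^2/n$ of them, and none unless $\eta_w>0$. By (5) and (7), every step satisfies $\eta_wz_\nu\Delta z_\nu=\eta_z\langle w_\nu,\Delta w_\nu\rangle$. A step therefore increases $z_\nu^2-(\eta_z/\eta_w)\|w_\nu\|^2$ by at most $(\Delta z_\nu)^2$. Since $\|w_\nu\|\le\|w^0_\nu\|$, it follows from (8), (12) and (3) that
$$z_\nu^2-(z^0_\nu)^2\le\sum_{s<t}\|z^{s+1}-z^s\|^2\le\eta_z\sum_{s<t}\eta\,Q(\theta^s)\le\eta_z\|e^0\|^2\le1 .$$
Hence $|z_\nu|\le\tilde O(1)$. By (5), this group contributes at most $\tilde O(\alpha^2mL/n)\|e\|^2\le\tilde O(\kappa m)\|e\|^2\le\tilde o(S)\|e\|^2$.

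This proves (14).

*The loss decreases.* Let $\Delta f=f^{t+1}-f^t$. With $e$ held fixed, $\langle e,\Delta f\rangle$ is the change in $\sum_\nu z_\nu\phi(w_\nu)$. By (6) and (7),

$$\langle e,\Delta f\rangle=-\eta Q+\sum_\nu z_\nu\langle\bar g_\nu-g(w_\nu),\Delta w_\nu\rangle+\sum_\nu\Delta z_\nu\langle\bar g_\nu,\Delta w_\nu\rangle .$$

By Cauchy–Schwarz, (14) and (8), the first sum is at most $\tilde o(\sqrt S)\|e\|\cdot\eta\sqrt Q$. This is $\tilde o(\eta Q)$ by Lemma 5. By (5), (8) and (3), the second sum is at most

$$\|X\|\,\|e\|\,\|\Delta z\|\,\|\Delta W\|_F\le\tilde O\big(\sqrt{\eta_wL\cdot\eta_zmS}\big)\,\eta Q\le\tilde o(\eta Q).$$

Finally, since $\sigma$ is 1-Lipschitz,

$$\|\Delta f\|^2\le\big(\|F\|\,\|\Delta z\|+\|z^{t+1}\|\,\|X\|\,\|\Delta W\|_F\big)^2\le\tilde O(\eta_zmS+\eta_wLS)\,\eta Q\le\tilde o(\eta Q).$$

Thus $\|e+\Delta f\|^2\le\|e\|^2-(2-o(1))\eta Q$. ∎

**Proof of Theorem 2, part 1.** We show by induction on $t$ that $\theta^t$ is $R$-near and that (12) holds for $s=t$. Assume both statements at all times $s<t$. For such $s$, Lemma 5 and (12) give

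$$\lambda\|e^s\|\cdot\eta\sqrt{Q(\theta^s)}\le\eta\,Q(\theta^s)\le\|e^s\|^2-\|e^{s+1}\|^2\le2\|e^s\|\big(\|e^s\|-\|e^{s+1}\|\big).$$

Divide by $\lambda\|e^s\|$ and sum, omitting any terms with $e^s=0$, for which $Q(\theta^s)=0$. We obtain

$$\sum_{s<t}\eta\sqrt{Q(\theta^s)}\le2\|e^0\|/\lambda=R. \tag{15}$$

By (8), $\theta^t$ is $R$-near, and Lemma 6 completes the induction.

By (15) and (8), the trajectory has finite length, so it converges. By (12) and Lemma 5, $\ell(\theta^{t+1})\le(1-\eta\lambda^2)\ell(\theta^t)$, so the limit has zero loss. ∎

**Remark (not needed above).** A small addition relaxes (4) to $\alpha m\le\tilde o(nS^{1/2})$. Redefine $\kappa=1+\alpha^2m/n^2$. Only Lemma 4 needs a new argument.

Let $K\le\tilde O(1)$ be the bound on $\|X^J\|$ for $|J|\le n$ in (Q2), put $r'=Kr/\sqrt n$, and require (Q5) for $r'$ as well. If $\|w-w^0_\nu\|\le r$, then fewer than $n$ indices satisfy $|\langle w-w^0_\nu,x_j\rangle|>r'$. All other indices in $D(w^0_\nu,w)$ satisfy $|\langle w^0_\nu,x_j\rangle|\le r'$. Apply (Q2) to these two parts of $D(w^0_\nu,w)$ separately, using (Q3) for the size of the second. The last line in the proof of Lemma 4 becomes

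$$\alpha(1+rS)+\alpha\Big(1+\frac{mr}{n^{3/2}}\Big)(1+r'S)\le\tilde O(m+\epsilon S+\kappa\epsilon^2S)\le\tilde o(S).$$

## 4 Conclusion

The proof uses the randomness of the data only through (Q1)–(Q3), so it applies to any unit vectors with these properties. We do not know whether a condition like (4) is needed at all when $m\le\tilde o(S)$. Going beyond $m\approx S$, a question raised in [Raz22], would need another idea: the distance bound $\tilde O(\sqrt m)$ would no longer force most neurons to be calm.

## Appendix A. Singular points are almost never visited

Fix $X$ and $z^0$ with $\eta_w\|z^0\|^2\|X\|^2<1$. This inequality holds w.h.p. by (Q2), (Q4) and (3). Since $W^0$ has a density and is independent of $X,z^0$, Fubini's theorem reduces part 2 of Theorem 2 to the following claim: for all $t,\nu,j$, the pairs $(W^0,y)$ with $\langle w^t_\nu,x_j\rangle=0$ form a null set.

Fix matrices $A^0,\dots,A^{t-1}\in\{0,1\}^{S\times m}$. At step $s$, replace $\sigma'(W^sX)$ by $A^s$, and replace $\sigma(W^sX)$ by the entrywise product of $A^s$ and $W^sX$. Up to time $t$, every true trajectory follows one of these finitely many frozen recursions. In each of them, $\langle w^t_\nu,x_j\rangle$ is a polynomial in $(W^0,y)$. It suffices to show that this polynomial is nonzero.

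Set $y=0$. The point $(W,z)=(0,z^0)$ is fixed by every frozen step. To first order in $W^0$, step $s$ multiplies $W$ by $I-\eta_wM_s^\top M_s$, where

$$(M_sW)_i=\sum_\mu z^0_\mu A^s_{\mu i}\langle w_\mu,x_i\rangle .$$

Since $\|M_s\|\le\|z^0\|\,\|X\|$, each of these factors is invertible. So the linear part of $W^0\mapsto W^t$ is invertible, and our polynomial has a nonzero linear part. ∎

The freezing device comes from [Raz22, Appendix A], where the polynomial is tested at $y=f^0$. We use a different test because the frozen recursion need not be stationary at that $y$ when some $A^s$ differs from $A^0$.

## Appendix B. Routine quasirandom properties

**(Q1)** A given pair fails with probability at most $2\exp(-n^{1/3}/2)$. Take a union bound, using (1).

**(Q2)** For $|J|\le n$, apply the norm bound of Section 2.2 with $u=\log(nS)$, and take a union bound over at most $(m+1)^n$ sets. Split a larger $J$ into $\lceil|J|/n\rceil$ such sets $J_i$ and use $\|X^J\|^2\le\sum_i\|X^{J_i}\|^2$.

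**(Q3)** The halfspaces $\{x:\langle w,x\rangle>0\}$ have VC dimension $n$. By Sauer's lemma, their pairwise symmetric differences cut out at most $(2m+1)^{2n}$ subsets of any $2m$ points.

The symmetric difference for $w,w'$ has measure at most $d=\|w'-w\|/\|w\|$. This is trivial if $d\ge1$. If $d<1$, the measure is the angle between $w$ and $w'$ divided by $\pi$, and that angle is at most $\arcsin d$. Now apply the relative VC inequality with $u=n$.

**(Q4)** The entries of $z^0$ and $W^0X$ have sub-Gaussian norm $\tilde O(1)$, which gives the first two bounds. Condition on $X,W^0$ with $\|W^0X\|_\infty\le\tilde O(1)$. Then $f^0_j$ is a sum of $S$ independent centered variables of sub-Gaussian norm $\tilde O(1)$, and Hoeffding's inequality gives the third bound. The last follows from the $\chi^2$ tail bound $\mathbf P[\|w^0_\nu\|^2<n/4]\le\exp(-\Omega(n))$.

**(Q5)** For any fixed radius $r$, the count is binomial with mean at most $rS$. By Chernoff's bound it is w.h.p. at most $6rS+\log^2(nS)$, for all $j$ at once.

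## Appendix C. Many neurons detect every error

Fix $X$ satisfying (Q1). Let $w\sim\mathcal N(0,I_n)$ and $U_j=\langle w,x_j\rangle$. The positive constants $c,C,c_0$ below depend only on the exponent in $m\le n^{O(1)}$.

**Lemma 7.** *Let $\psi\in\{\sigma,\sigma'\}$, $a\in\mathbb R^m$ and $Y=\sum_ja_j\psi(U_j)$. Then $\|Y\|_2\ge c\|a\|$ and $\|Y\|_4\le C\|Y\|_2$.*

*Proof.* Assume $\|a\|=1$, and choose a constant $k$ with $n^{-k/3}=o(m^{-2})$. Write $\psi=p+h$, where $p$ is the orthogonal projection of $\psi$, for the standard Gaussian measure, onto the polynomials of degree less than $k$. The fixed function $h$ has finite moments of all orders. It is nonzero because $\psi$ is not a polynomial. Put

$$h_j=h(U_j),\qquad P=\sum_ja_jp(U_j),\qquad Z=\sum_ja_jh_j,$$

so that $Y=P+Z$.

Consider a product of two or four of the $h_j$ in which some index $i$ occurs exactly once. We claim that its expectation is $o(m^{-2})$ in absolute value. Let $B$ be the set of the other indices, so $|B|\le3$. Write the projection of $x_i$ onto the span of $\{x_j:j\in B\}$ as $\varrho v$, where $v$ is a unit vector in that span. By (Q1), the Gram matrix of these $x_j$ has least eigenvalue at least $1-2n^{-1/3}$, so

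$$\varrho^2\le\frac{3n^{-2/3}}{1-2n^{-1/3}}\le4n^{-2/3}.$$

The variable $U_i-\varrho\langle w,v\rangle$ is independent of $(U_j)_{j\in B}$. Hence

$$\mathbf E\big[h_i\mid(U_j)_{j\in B}\big]=\mathbf E\big[h_i\mid\langle w,v\rangle\big].$$

By Mehler's formula, this has $L^2$ norm $O(n^{-k/3})$. The product of the other factors has $L^2$ norm $O(1)$ by Hölder's inequality. Cauchy–Schwarz proves the claim.

Now expand $Z^2$ and $Z^4$. Since $\sum_j|a_j|\le\sqrt m$, the terms covered by the claim total $o(1)$. In all other terms the indices come in equal pairs. Therefore

$$\mathbf EZ^2=\mathbf Eh_1^2+o(1),\qquad\mathbf EZ^4\le3\sum_{i,j}a_i^2a_j^2\,\mathbf E[h_i^2h_j^2]+o(1)\le3\,\mathbf Eh_1^4+o(1).$$

So $\|Z\|_2\ge c$ and $\|Z\|_4\le O(\|Z\|_2)$.

Finally, $\mathbf E[PZ]=0$, because $\mathbf E[p(U_j)\mid U_i]$ is a polynomial in $U_i$ of degree less than $k$. Thus $\|Y\|_2\ge\max(\|P\|_2,\|Z\|_2)\ge c$. By hypercontractivity,

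$$\|Y\|_4\le3^{k/2}\|P\|_2+\|Z\|_4\le C\|Y\|_2 .\qquad∎$$

**Proof of (Q6).** Fix a unit vector $\xi$. Then $q_\xi(w)^2=\sum_{i=0}^nY_i^2$, where $Y_0=\sqrt\beta\,\phi_\xi(w)$ and $Y_1,\dots,Y_n$ are the coordinates of $\sqrt\alpha\,g_\xi(w)$. Each $Y_i$ has the form in Lemma 7, and the squared norms of their coefficient vectors sum to $\beta+\alpha=1$. Hence

$$\mathbf E\,q_\xi(w)^2\ge c^2,\qquad\|q_\xi(w)^2\|_2\le\sum_i\|Y_i\|_4^2\le C^2\,\mathbf E\,q_\xi(w)^2 .$$

By Paley–Zygmund, $\mathbf P[q_\xi(w)\ge2c_0]\ge c_0$ for some constant $c_0>0$. The same inequality applied to $\zeta^2$ gives $\mathbf P[|\zeta|\ge\zeta_0]\ge\zeta_0$ for some $\zeta_0\ge\tilde\Omega(1)$. Put $\gamma=c_0\zeta_0/2$. By Chernoff's bound, with probability $1-\exp(-\Omega(\gamma S))$ at least $\gamma S$ neurons satisfy

$$|z^0_\nu|\ge\zeta_0\quad\text{and}\quad q_\xi(w^0_\nu)\ge2c_0 .$$

The unit sphere of $\mathbb R^m$ has a $(c_0/S)$-net of size $\exp(\tilde O(m))$. Since $m\le\tilde o(S)$, w.h.p. the last statement holds for all $\xi$ in this net. Under (Q4), each map $\xi\mapsto q_\xi(w^0_\nu)$ is a seminorm bounded by $\tilde O(\sqrt m)\|\xi\|\le S\|\xi\|$. Passing from a unit vector to the nearest net point therefore changes it by at most $c_0$. This gives (Q6) for all unit vectors, and for all $\xi$ by homogeneity. ∎
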